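\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ex}{\operatorname{\mathbb{E}}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Avg}{\mathsf{Avg}}
\newcommand{\Cong}{\mathsf{Cong}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Logarithmic Price of Universal Defenses\\ against Multi-Party Poisoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
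Consider an adversary who corrupts $k$ of the $m$ parties in a learning protocol and overwrites each of their messages with probability $p$. Mahloujifar, Mahmoody and Mohammed (ICML 2019) showed that it can raise the probability of any property of the output from $\mu$ to $\mu^{1-pk/m}$. We ask whether one protocol can hold the adversary to this bound for \emph{all properties at once}.

For $0<p<1$ the answer is no, and we determine the loss up to a constant factor. Every protocol whose honest output is uniform over $N$ hypotheses has a property that can be amplified from $\mu$ to $\Omega\big(\mu^{1-pk/m}(\log N)^{pk/m}\big)$. Conversely, there is a protocol in which no property can be amplified by more than this order. The logarithm disappears if the designer knows $\mu$, or if $p=1$ and $m$ is fixed.

The main tool is a way to run many biasing attacks together so that, averaged over a random set of targets, the transcript has exactly its honest distribution.
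\end{abstract}

\tableofcontents

\section{Introduction}

In multi-party learning, $m$ data providers take turns broadcasting data, and an aggregator turns the transcript into a hypothesis. The data are random, so the hypothesis is random too, and it may have a bad property such as failing on a particular test example. A poisoning adversary manipulates part of the data to make this more likely.

\paragraph{Universal attacks.}
Mahloujifar, Mahmoody and Mohammed \cite{MMM} gave an attack that works against every protocol and every property. It corrupts $k$ parties and overwrites each of their messages with probability $p$. We call attacks of this form \emph{$(k,p)$-tampering} attacks. If the property has honest probability $\mu$, their attack raises it to $\mu^{1-\rho}$, where $\rho=pk/m$.

\paragraph{Universal defenses.}
For one property that is known to the protocol designer, this bound is easy to match. Let the parties speak in rotation for many rounds, each aborting with a tiny probability, and let the property be that nobody aborts. Tampering reduces the overall abort rate by a factor of at most $1-\rho$. This protocol is useless as a defense, however, since the adversary can force the complementary property. In a poisoning attack the protocol is fixed first, and the adversary then decides which failure it wants. So the question that matters for defenses is the following.
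\begin{quote}
\emph{Can a single protocol limit every property, of every probability $\mu$, to $O(\mu^{1-\rho})$?}
\end{quote}
For two parties, one of them fully corrupted, Goldreich, Goldwasser and Linial \cite{GGL} showed that it can.

\subsection{Our Contribution}

The \emph{overhead} of a protocol is the least $R$ such that no property of any honest probability $\mu$ can be amplified beyond $R\cdot\mu^{1-\rho}$. It is the largest factor by which an attack on that protocol can improve on the guarantee of \cite{MMM}. Theorems~\ref{thm:attack} and~\ref{thm:defense} give the formal version of our result.

\begin{theorem}[Price of universal defenses--\textbf{informal}]
Fix $k$, $m$ and $p$. Among $m$-party protocols whose honest output is uniform over $N$ hypotheses, the least overhead against $(k,p)$-tampering is
\[
\Theta\big((\log N)^{pk/m}\big)\quad\text{if }0<p<1,
\qquad\qquad
\Theta(1)\quad\text{if }p=1 .
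\]
If only properties of one prescribed probability need protection, a constant factor suffices in both cases.
\end{theorem}

\paragraph{Example.}
Compare an adversary who controls one of two parties with an adversary who overwrites each message of both parties with probability $1/2$. The guarantee of \cite{MMM} is $\sqrt\mu$ for both. The first adversary can be held to $O(\sqrt\mu)$ on all properties. The second always achieves $\Omega(\sqrt{\mu\log N})$ on some property, and can be held to that. So the power of the adversary is not a function of $pk/m$ alone.

\paragraph{Scope of the results.}
The attack applies to every protocol, with the min-entropy of its output in place of $\log N$, and it uses only messages from the honest support. Both directions are information-theoretic: we do not claim that the attack is efficient, and the protocols come from the probabilistic method. The defenses are proved against tampering attacks, which for $p<1$ form a subclass of the total-variation attacks defined in \cite{MMM} (see Remark~\ref{rem:tv}).

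\paragraph{Further Related Work.}
For $p=1$ our question belongs to random selection in the full-information model \cite{BL}, where the lower bound $\mu^{1-k/m}$ is classical \cite{BL,GGL}. The multi-party protocol of \cite{GGL} has exponent $1-O(k/m)$. Gradwohl, Vadhan and Zuckerman \cite{GVZ} handle dishonest majorities in few rounds, with a nearly optimal trade-off between the density of the bad set and the probability of hitting it. See \cite{CGRS25} for recent work on round complexity. Our protocol for $p=1$ attains the exact exponent for all $k$ and $\mu$ at once, but uses many more rounds.

The case $k=m$ is blockwise $p$-tampering \cite{MM,MDM}, where the object of study has been the bias of one given function. Protecting all small sets is closely related to seedless condensing of online sources \cite{DMOZ,CGRS24}. We know of no earlier result showing that tampering attacks beat $\mu^{1-\rho}$ by an unbounded factor against every protocol.

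\subsection{Technical Overview}

\paragraph{Fast protocols are vulnerable.}
Suppose a message multiplies the conditional probability of a target hypothesis by $r$. The rejection sampling attack of \cite{MMM} multiplies the probability of that message by $1-p+pr$, and its analysis credits only $r^p$. The two differ by a factor $1+\Theta((r-1)^2)$ near $r=1$. Now take a protocol in which each message rules out a $1/d$ fraction of the remaining hypotheses. It needs about $d\log N$ messages, so the attack gains an extra factor $\exp(\Omega(\log N/d))$.

\paragraph{Slow protocols are vulnerable too.}
If each message rules out only a $1/d$ fraction, a tampered message can spare about $d$ targets at once. This multiplies both the honest probability and the success probability by $d$, and so gains a factor $d^\rho$ over the benchmark. The two effects balance at $d\approx\log N$.

\paragraph{Hiding the attack.}
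The first argument only shows that a good protocol is slow on \emph{typical honest} transcripts. A protocol might notice that many targets are being spared, and speed up. We prevent this by choosing the target set at random and pushing slightly \emph{against} each non-target, so that on average the transcript is exactly honest. Each step is an instance of the splitting of beliefs of Aumann and Maschler \cite{AM}. We then bound the interference between different targets by the quadratic variation of the conditional distribution of the output.

\paragraph{Ideas behind the defense.}
The protocol keeps $d\approx\log N$ long lists of hypotheses. It repeatedly cuts each list in two, and the parties delete half of the resulting lists, one at a time. This combines elimination, as in Saks's baton passing \cite{Saks}, with the randomly labeled trees of Alon and Naor \cite{AN}. Lists much longer than $1/\mu$ look alike to the adversary, and we show by a norm contraction that all those stages together cost only a constant factor. (Higher norms were also used to analyze adversarial walks in \cite{DMOZ}.) Each later stage costs about $2^\rho$, and the final choice among $d$ hypotheses costs about $d^\rho$.

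\section{Universal Defenses: Definitions and Main Results}

\paragraph{Notation.}
Throughout, $k\in[m]$, $\kappa=k/m$ and $\rho=p\kappa$. We write $y_+=\max(y,0)$. For a function $f$ on a finite set, $\|f\|_s=(\Ex|f|^s)^{1/s}$ under the uniform distribution.

\begin{definition}[Protocols]
An \emph{$m$-party protocol} $\Pi$ is a finite rooted tree with all leaves at the same depth $n$. Each internal node $v$ has an owner $w(v)\in[m]$ and a distribution $\pi_v$ of full support on its children. Each leaf is labeled by a hypothesis from a finite set $\cH$. An honest execution walks down from the root according to the distributions $\pi_v$ and outputs the label of the leaf it reaches. We write $\nu$ for the distribution of this output.
\end{definition}

\begin{definition}[Tampering attacks and overhead]
A \emph{$(k,p)$-tampering attack} chooses a coalition $C\subseteq[m]$ of size $k$. At each node $v$ with $w(v)\in C$, it replaces $\pi_v$ by $(1-p)\pi_v+p\pi'_v$, for a distribution $\pi'_v$ of its choice on the children of $v$. For a \emph{property} $B\subseteq\cH$, let $\Val_{k,p}(B)$ be the maximum over these attacks of the probability that the output is in $B$. The \emph{overhead} of $\Pi$ is
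\[
R_{k,p}(\Pi)=\max_{B:\ \nu(B)>0}\ \frac{\Val_{k,p}(B)}{\nu(B)^{1-\rho}} .
\]
\end{definition}

\begin{remark}[Tampering vs.\ total variation]\label{rem:tv}
Every $(k,p)$-tampering attack is a plausible $(k,p)$-poisoning attack in the terminology of \cite{MMM}, and the attacks constructed there are tampering attacks. Their definition also permits any other change of at most $p$ in total variation. Theorem~\ref{thm:attack} therefore holds in their model, and so does Part 3 of Theorem~\ref{thm:defense}. Parts 1 and 2 are claimed for tampering attacks only.
\end{remark}

\begin{theorem}[Logarithmic overhead is necessary]\label{thm:attack}
Let $0<p<1$. There is $c>0$, depending only on $p$ and $k/m$, such that for every $L\geq0$, every $m$-party protocol with $\max_j\nu(j)\leq e^{-L}$ satisfies
\[
R_{k,p}(\Pi)\geq c\cdot L^{pk/m}.
\]
\end{theorem}

\begin{theorem}[Matching defenses]\label{thm:defense}
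Let $N\geq2$ and $m\geq1$. Each of the following guarantees is met, for all $k\in[m]$ simultaneously, by some $m$-party protocol whose honest output is uniform over $N$ hypotheses. Here $K_p$ depends only on $p$, and $K'_m$ only on $m$.
\begin{enumerate}
\item Given $0<p<1$: \ $R_{k,p}(\Pi)\leq K_p\cdot(\log_2N)^{pk/m}$.
\item Given $0<p<1$ and $\mu_0\in(0,1]$: \ $\Val_{k,p}(B)\leq K_p\cdot\mu_0^{1-pk/m}$ whenever $\nu(B)\leq\mu_0$.
\item For $p=1$: \ $R_{k,1}(\Pi)\leq K'_m$.
\end{enumerate}
\end{theorem}

\paragraph{Requiring independent examples in a fixed order.}
In our protocols every $\pi_v$ is uniform, so they fit the more restrictive syntax of \cite{MMM}. Replace each step by a round in which every party broadcasts a uniform element of $\mathbb Z_T$, where $T$ is a common multiple of all branching numbers. The aggregator reads only the owner's message, modulo the current branching number. By backward induction, this changes no value $\Val_{k,p}(B)$.

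\paragraph{Requiring properties of constant probability.}
If $\max_j\nu(j)\leq e^{-L}$, we can merge hypotheses into classes of probability between $e^{-L}$ and $3e^{-L}$ before applying Theorem~\ref{thm:attack}. For $L\geq2$ this gives a property of probability $\mu\geq e^{-L}$ that can be amplified to $c(L-\ln3)^\rho\mu^{1-\rho}$. So any constant factor is already exceeded by a property of constant probability.

\medskip
Section~\ref{sec:attack} proves Theorem~\ref{thm:attack}, and Section~\ref{sec:defense} proves Theorem~\ref{thm:defense}.

\section{Stronger Attacks via Undetectable Superposition}\label{sec:attack}

In this section $0<p<1$. We first state a general theorem about running many rejection sampling attacks together.

\paragraph{Notation.}
Let $v_0,\dots,v_n$ be the path of an execution and $J$ its output. Let $M_v(j)$ be the honest probability of the output $j$ given that $v$ is reached. For a child $x$ of a node $v$ with $M_v(j)>0$, put $r_x(j)=M_x(j)/M_v(j)$. Then $\Ex_{x\gets\pi_v}[r_x(j)]=1$. Along the path we write $M_t(j)=M_{v_t}(j)$ and $r_t(j)=r_{v_{t+1}}(j)$. Rejection sampling towards $j$ is the choice $\pi'_v(x)=\pi_v(x)r_x(j)$.

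\begin{definition}[Plans and congestion]
A \emph{plan} consists of a coalition $C$, a rate $\mu\in(0,1/2]$, and for each $j\in\cH$ a marking of all nodes as \emph{waiting}, \emph{live} or \emph{dropped} for $j$. Along every path the marks appear in this order, and some may be absent. For an internal node $v$, let $W(v)$ be the set of $j$ for which $v$ is live if $w(v)\in C$, and let $W(v)=\emptyset$ otherwise. The \emph{stake} of $j$ at the node $v_t$ is
\[
z_{v_t}(j)=z_t(j)=\mu\prod_{s<t:\ j\in W(v_s)}\big(1-p+p\,r_s(j)\big).
\]
We require $M_v(j)>0$ and $z_v(j)\leq1/2$ whenever $v$ is live for $j$. The \emph{congestion} of the plan is the following expectation over an honest execution:
\[
\Cong=\Ex\sum_{t<n}\Big(\sum_{j\in W(v_t)}M_t(j)\,|r_t(j)-1|\Big)\Big(\sum_{j\in W(v_t)}z_t(j)\,|r_t(j)-1|\Big).
\]
\end{definition}

The ratio $z_v(j)/\mu$ is the factor by which $v$ would become more likely if $C$ ran rejection sampling towards $j$ alone at the live nodes. The next theorem says that with low congestion all targets get essentially this gain together.

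\begin{theorem}[Undetectable superposition]\label{thm:super}
For every plan there are tampering attacks $(Q^B)_{B\subseteq\cH}$, all with coalition $C$, for which the following hold. Put each $j$ in $B$ independently with probability $\mu$, run $Q^B$, and let $\omega$ be the leaf reached.
\begin{enumerate}
\item The leaf $\omega$ has the honest distribution.
\item There is an \emph{exceptional} set of leaves, of probability at most $16\cdot\Cong$, such that every other leaf $\omega$ that is live for its own label $j$ satisfies $\Pr[j\in B\mid\omega]\geq z_\omega(j)/2$.
\end{enumerate}
\end{theorem}

\subsection{Proving Theorem~\ref{thm:super}}

Number the hypotheses $1,\dots,|\cH|$ and let $B_j=\one[j\in B]$. We describe an attack by the densities $\sigma(x)=\pi'_v(x)/\pi_v(x)$, where $v$ is the parent of $x$. Thus $\sigma\geq0$, its mean under each $\pi_v$ is $1$, and $\sigma=1$ on the children of nodes not owned by $C$. The attack moves from $v$ to $x$ with probability $\pi_v(x)q(x)$, where $q=1-p+p\sigma$. We build $Q^B$ by processing the bits $B_j$ one at a time.

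\begin{construction}[Adding one hypothesis]\label{con:split}
Let $\sigma^0\equiv1$. Suppose $\sigma=\sigma^{j-1}$ is given as a function of $B_{<j}$, and put $q=1-p+p\sigma$. We define $\sigma^j$ and numbers $\beta_v=\beta_v(j)$ from the root down, starting with $\beta_{v_0}=\mu$.

If $j\notin W(v)$ or $\beta_v>1/2$, then every child $x$ of $v$ gets $\sigma^j(x)=\sigma(x)$ and $\beta_x=\beta_v$. Otherwise write $z=z_v(j)$, $r(x)=r_x(j)$ and $\alpha=\min(\beta_v,z)$, and do the following.
\begin{enumerate}
\item Let $\delta^0(x)$ be the point of the interval $[-\sigma(x),\ \sigma(x)/(2z)]$ closest to $r(x)-1$.
\item Of the positive and negative parts of $\delta^0$, scale down the one with the larger $\pi_v$-mean until the result $\delta$ has $\pi_v$-mean zero.
\item Set
\[
\beta_x=\beta_v+\frac{p\,\alpha\,\delta(x)}{q(x)},
\qquad
\sigma^j(x)=
\begin{cases}
\sigma(x)+\alpha\,\delta(x)/\beta_v&\text{if }B_j=1,\\
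\sigma(x)-\alpha\,\delta(x)/(1-\beta_v)&\text{if }B_j=0.
\end{cases}
\]
\end{enumerate}
The attack $Q^B$ is the one described by $\sigma^{|\cH|}$. Note that $\beta(j)$ depends only on $B_{<j}$.
\end{construction}

\begin{claim}\label{clm:bayes}
Each $\sigma^j$ describes a valid attack. In the experiment of Theorem~\ref{thm:super}, the path conditioned on $B_{\leq j}$ is distributed as under the attack $\sigma^j$, and
\[
\Pr[B_j=1\mid B_{<j},\ v\text{ is reached}]=\beta_v(j).
\]
\end{claim}

\begin{proof}
Assume inductively that $0<\beta_v<1$. In Step 3 we have $\alpha/\beta_v\leq1$ and $\alpha/(1-\beta_v)\leq2z$. Since $-\sigma\leq\delta\leq\sigma/(2z)$, it follows that $\sigma^j\geq0$. Its mean is $1$ because $\delta$ has mean zero. By substitution,
\[
1-p+p\,\sigma^j(x)=q(x)\frac{\beta_x}{\beta_v}\ \text{ if }B_j=1,
\qquad
1-p+p\,\sigma^j(x)=q(x)\frac{1-\beta_x}{1-\beta_v}\ \text{ if }B_j=0 .
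\]
Both left sides are positive, so $0<\beta_x<1$. These identities also hold at the nodes where nothing was changed.

Let $Q^j(v)$ be the probability of reaching $v$ under $\sigma^j$. Multiplying along the path gives $Q^j(v)=Q^{j-1}(v)\beta_v/\mu$ if $B_j=1$, and $Q^j(v)=Q^{j-1}(v)(1-\beta_v)/(1-\mu)$ if $B_j=0$. Hence the average of $Q^j$ over $B_j$ is $Q^{j-1}$. Averaging out the bits from last to first gives the conditional distribution of the path, and Bayes' rule gives the formula.
\end{proof}

The case $j=0$ proves Part 1. For Part 2, define the \emph{shortfall} $\psi_v(j)=(1-\beta_v(j)/z_v(j))_+$ if $v$ is live for $j$, and $\psi_v(j)=0$ otherwise.

\begin{claim}\label{clm:step}
Fix $j$, $B_{<j}$ and an internal node $v$ with $M_v(j)>0$, and use the notation of Construction~\ref{con:split}. Then
\[
\Ex_{x\gets\pi_v}\big[q\,r\,\psi_x(j)\big]-\psi_v(j)\ \leq\ 4\cdot\one[j\in W(v)]\cdot\Ex_{x\gets\pi_v}\big[\,|r-1|\cdot(|\sigma-1|+z|r-1|)\,\big].
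\]
\end{claim}

\begin{proof}
All expectations are over $x\gets\pi_v$, and we omit $j$. If $v$ is waiting, then $\beta_x=z_x=\mu$, so $\psi_x=0$. If $v$ is dropped, so are its children. If $v$ is live but not owned by $C$, then $q=1$ and $\psi_x\leq\psi_v$. If $\beta_v>1/2$, then $\beta_x>1/2\geq z_x$ at live children, so $\psi_x=0$. In all these cases the left side is at most $0$.

In the remaining case Steps 1--3 are executed. We first check that, pointwise,
\[
|r-1-\delta^0|\leq|r-1|\cdot(|\sigma-1|+2z|r-1|).
\]
If $r-1<-\sigma$, the left side is $1-r-\sigma\leq(1-r)(1-\sigma)$. If $r-1>\sigma/(2z)$, the left side is at most $r-1$, and the last factor is at least $|\sigma-1|+\sigma\geq1$. Otherwise the left side is $0$. Next, $\Ex|\delta-\delta^0|=|\Ex\delta^0|\leq\Ex|r-1-\delta^0|$, because $\Ex r=1$. Therefore
\begin{equation}\label{eq:clip}
\Ex|r-1-\delta|\leq2\Ex\big[\,|r-1|\cdot(|\sigma-1|+2z|r-1|)\,\big].
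\end{equation}

Put $y=(q+p\delta)/\big(q\,(1-p+pr)\big)$. Since $\beta_x\geq\alpha(1+p\delta/q)$ and $\alpha/z=1-\psi_v$, we have $\beta_x/z_x\geq(1-\psi_v)y$. Hence $\psi_x\leq\psi_v+(1-y)_+$. Moreover,
\[
q\,r\,(1-y)_+=\frac{pr}{1-p+pr}\,\big(q(r-1)-\delta\big)_+\leq|q-1|\,|r-1|+|r-1-\delta| .
\]
Finally, $\Ex q=\Ex r=1$ gives $\Ex[qr]-1=\Ex[(q-1)(r-1)]$. As $0\leq\psi_v\leq1$, we get
\[
\Ex[q\,r\,\psi_x]-\psi_v\leq2\Ex\big[|q-1|\,|r-1|\big]+\Ex|r-1-\delta| .
\]
Now use $|q-1|\leq|\sigma-1|$ and \eqref{eq:clip}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}, Part 2]
Fix a node $v$ and a child $x$. Condition on $B_{<j'}$ and on reaching $v$. By Claim~\ref{clm:bayes}, the expectation of $|\sigma^{j'}(x)-\sigma^{j'-1}(x)|$ is $2\alpha|\delta(x)|\leq2z_v(j')|r_x(j')-1|$ if Steps 1--3 are executed for $j'$ at $v$, and $0$ otherwise. Summing over $j'<j$ gives
\begin{equation}\label{eq:load}
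\Ex\big[\,|\sigma^{j-1}(x)-1|\ \big|\ v\text{ is reached}\,\big]\leq2\sum_{j'\in W(v),\ j'<j}z_v(j')\,|r_x(j')-1| .
\end{equation}

Let $\Psi_t=\sum_j\Ex[M_t(j)\psi_{v_t}(j)]$, so that $\Psi_0=0$. Given $B_{<j}$ and $v_t=v$, the next node is $x$ with probability $\pi_v(x)q(x)$. So the conditional expected increment of $M_t(j)\psi_{v_t}(j)$ is $M_v(j)$ times the left side of Claim~\ref{clm:step}. Average over $B_{<j}$ given $v$ using \eqref{eq:load}, and sum over $j$ and $t$. Since $v_t$ has the honest distribution, we obtain $\Psi_n\leq8\cdot\Cong$.

For a leaf $\omega$ with label $j$, put $\bar\psi(\omega)=\Ex[\psi_\omega(j)\mid\omega]$. Then $\Psi_n=\Ex\bar\psi(\omega)$. Call $\omega$ exceptional if $\bar\psi(\omega)>1/2$. By Markov's inequality this has probability at most $16\cdot\Cong$. If $\omega$ is live for $j$ and not exceptional, then
\[
\Pr[j\in B\mid\omega]=\Ex[\beta_\omega(j)\mid\omega]\geq z_\omega(j)\,(1-\bar\psi(\omega))\geq z_\omega(j)/2 .\qedhere
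\]
\end{proof}

\subsection{Obtaining the Logarithm: Proof of Theorem~\ref{thm:attack} using Theorem~\ref{thm:super}}

By merging parties into groups of equal size, we may assume that $k/m$ is in lowest terms. Constants may then depend on $p$, $k$ and $m$. Write $R=R_{k,p}(\Pi)$. Taking $B=\cH$ shows that $R\geq1$, so we may assume that $L$ is sufficiently large. We may also assume $R\leq L$, since otherwise there is nothing to prove.

Unless stated otherwise, the path is honest. We abbreviate $r_t=r_t(J)$, which is always positive. Define
\[
g(r)=\ln(1-p+pr)-p\ln r,\qquad c_p=p(1-p)/2 .
\]
Lemma~\ref{lem:g} collects what we need about $g$; in particular $g\geq0$. Let $\cC$ be the list of the $m$ cyclic intervals of length $k$ in $[m]$. Each party lies in $k$ of them, and $\prod_{t\geq T}r_t=1/M_T(J)$. So for every path and every time $T$, the AM-GM inequality gives
\begin{equation}\label{eq:amgm}
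\frac1m\sum_{C\in\cC}\ \prod_{t\geq T:\ w(v_t)\in C}(1-p+pr_t)\ \geq\ M_T(J)^{-\rho}\cdot\exp\Big(\kappa\sum_{t\geq T}g(r_t)\Big).
\end{equation}
This is the averaging argument of \cite{MMM}, except that we keep the last factor.

\subsubsection{Warm up: A Single Target}

\begin{claim}\label{clm:single}
Let $G=\sum_{t<n}g(r_t)$ and $\Gamma=m\ln(2L)$. Then $\Pr[G\leq\Gamma]\geq1/2$.
\end{claim}

\begin{proof}
Fix $j$ with $\nu(j)>0$, and let a uniformly random $C\in\cC$ run rejection sampling towards $j$. By \eqref{eq:amgm} with $T=0$,
\[
R\cdot\nu(j)^{1-\rho}\geq\Val_{k,p}(\{j\})\geq\nu(j)^{-\rho}\cdot\Ex\big[\one[J=j]\,e^{\kappa G}\big].
\]
Multiply by $\nu(j)^\rho$ and sum over $j$ to get $\Ex e^{\kappa G}\leq R\leq L$. Since $\kappa\geq1/m$, the claim follows from Markov's inequality.
\end{proof}

\subsubsection{Finding Scales at Which the Protocol Is Slow}

For $0<u\leq L/2$ let $\tau_u=e^{u-L}$. Let $T_u(j)$ be the first time $t$ with $M_t(j)\geq\tau_u$, or $\infty$ if there is none. Put $G_u=\sum_{t\geq T_u(J)}g(r_t)$. This is at most $G$ and is non-increasing in $u$.

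Let $I$ be the least integer $i\geq1$ with $G_{L/2^{i+1}}\leq i^2$. By Claim~\ref{clm:single}, there is an $i\geq1$ for which the event $\cE=\{I=i,\ G\leq\Gamma\}$ has probability at least $2^{-i-1}$. Fix this $i$, and put $\eps=2^{-i-1}$ and $U=\eps L$. Then
\begin{equation}\label{eq:scale}
\Pr[\cE]\geq\eps,\qquad\text{and on }\cE\text{ we have}\quad G_U\leq i^2\quad\text{and}\quad G_{2U}\geq(i-1)^2 .
\end{equation}
In particular $i\leq\sqrt\Gamma+1$, so $U\geq L\cdot2^{-\sqrt\Gamma-2}$. For large $L$ this gives $U\geq4\Gamma/c_p$.

Call $j$ \emph{eligible} at time $t$ if $t\geq T_U(j)$, $M_t(j)>0$, and $\sum_{T_U(j)\leq s<t}g(r_s(j))\leq i^2$. The set $E_t$ of eligible hypotheses is determined by $v_t$. For each $j$, the times at which it is eligible form an interval. The eligible mass that moves in step $t$ is
\[
D_t=\sum_{j\in E_t}|M_{t+1}(j)-M_t(j)|=\sum_{j\in E_t}M_t(j)\,|r_t(j)-1| .
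\]

\begin{claim}\label{clm:slow}
$\Ex\sum_{t<n}D_t^2\leq10\,i^2/c_p$.
\end{claim}

\begin{proof}
Write $D_t=2D_t^+-\Delta_t$, where
\[
D_t^+=\sum_{j\in E_t}\big(M_{t+1}(j)-M_t(j)\big)_+,\qquad\Delta_t=\sum_{j\in E_t}\big(M_{t+1}(j)-M_t(j)\big).
\]
The conditional distribution of $J$ given $v_{t+1}$ is $M_{t+1}$, so $D_t^+=\Ex\big[\one[J\in E_t](1-1/r_t)_+\mid v_{t+1}\big]$. By Jensen's inequality,
\[
\Ex\sum_t(D_t^+)^2\leq\Ex\sum_{t:\ J\in E_t}(1-1/r_t)_+^2\leq i^2/c_p+1 .
\]
For the second inequality, bound the last term of the sum by $1$ and every other term by $g(r_t)/c_p$, using Lemma~\ref{lem:g}.

For each $j$ there are stopping times $S_j\leq S'_j\leq n$ such that, for $t<n$, we have $j\in E_t$ exactly when $S_j\leq t<S'_j$. Thus $\sum_t\Delta_t=A'-A$, where $A=\sum_jM_{S_j}(j)$ and $A'=\sum_jM_{S'_j}(j)$ are non-negative. The $\Delta_t$ are martingale differences, so Lemma~\ref{lem:energy} gives
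\[
\Ex\sum_t\Delta_t^2=\Ex(A'-A)^2\leq\Ex A'^2+\Ex A^2\leq4 .
\]
Since $D_t^2\leq8(D_t^+)^2+2\Delta_t^2$ and $c_p\leq1/8$, the total is at most $8i^2/c_p+16\leq10i^2/c_p$.
\end{proof}

\subsubsection{Many Targets}

Set
\[
\Lambda=\frac{8(m+1)}{\eps},\qquad
a=\frac{(1-p)\,c_p}{2560\,m}\cdot\frac{\eps U}{i^2},\qquad
b=a\,\Lambda^{-2}e^{-i^2}.
\]

\begin{construction}[The plan for $C\in\cC$ and $U\leq u\leq2U$]
The rate is $\mu=b\tau_u$. A hypothesis $j$ is waiting before time $T_u(j)$. From that time on, it is live as long as it is eligible and
\begin{equation}\label{eq:cap}
z_t(j)\leq a\cdot M_t(j)\cdot e^{-(1-p)|y_t(j)|},\qquad\text{where }y_t(j)=\ln\big(M_t(j)/\tau_u\big).
\end{equation}
It is dropped from the first time that either condition fails.
\end{construction}

This is well defined because $z_t(j)$ depends only on marks before time $t$. It is a plan for large $L$. Indeed, $b\leq a\leq L$ and $\tau_u\leq e^{-L/2}$, so $\mu\leq1/2$, and \eqref{eq:cap} gives $z_t(j)\leq aM_t(j)^p\tau_u^{1-p}\leq1/2$.

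From now on let $u$ be uniform in $[U,2U]$ and independent of the path.

\begin{claim}\label{clm:cong}
For each $C\in\cC$, we have $\Ex_u[\Cong]\leq\eps/(128m)$.
\end{claim}

\begin{proof}
Fix a path and a time $t$. Since $W(v_t)\subseteq E_t$, the first factor in the definition of congestion is at most $D_t$. Neither $E_t$ nor $D_t$ depends on $u$. By \eqref{eq:cap}, the second factor is at most
\[
a\sum_{j\in E_t}M_t(j)\,|r_t(j)-1|\,e^{-(1-p)|y_t(j)|}.
\]
As $y_t(j)=\ln M_t(j)+L-u$, the exponential has average at most $2/((1-p)U)$ over $u$. So by Claim~\ref{clm:slow},
\[
\Ex_u[\Cong]\leq\frac{2a}{(1-p)U}\cdot\frac{10\,i^2}{c_p}=\frac{\eps}{128m}.\qedhere
\]
\end{proof}

Write $T=T_u(J)$. Call a path \emph{good for $u$} if it lies in $\cE$ and the following hold.
\begin{enumerate}
\item[(a)] $M_T(J)\leq e^2\tau_u$.
\item[(b)] $Y_t^C:=\prod_{T\leq s<t:\ w(v_s)\notin C}r_s^{-1}\leq\Lambda$ for all $t$ and all $C\in\cC\cup\{\emptyset\}$.
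\item[(c)] For every $C\in\cC$, its leaf is not exceptional for the plan given by $C$ and $u$.
\end{enumerate}

\begin{claim}\label{clm:good}
For some $u\in[U,2U]$, the honest path is good with probability at least $\eps/2$.
\end{claim}

\begin{proof}
We have $T\geq1$ because $M_0(J)\leq e^{-L}<\tau_u$. So if (a) fails, there is a step $t$ with $r_t>e^2$ and $M_t(J)<\tau_u\leq M_{t+1}(J)$. For a fixed path and such a step, $u$ must lie in an interval of length $\ln r_t\leq g(r_t)/c_p$. On $\cE$ these intervals have total length at most $\Gamma/c_p\leq U/4$. So $\cE$ and (a) hold together with probability at least $3\eps/4$.

Conditioned on $J=j$, the path moves from $v$ to $x$ with probability $\pi_v(x)r_x(j)$. The conditional expectation of $1/r_x(j)$ is therefore at most $1$. So, given $u$ and $J$, each $Y^C$ is a non-negative supermartingale starting at $1$, and it ever exceeds $\Lambda$ with probability at most $1/\Lambda$. Thus (b) fails with probability at most $(m+1)/\Lambda=\eps/8$.

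By Theorem~\ref{thm:super} and Claim~\ref{clm:cong}, (c) fails with probability at most $16m\cdot\eps/(128m)=\eps/8$. The claim follows by averaging over $u$.
\end{proof}

\begin{claim}\label{clm:live}
On a good path, and for every $C\in\cC$, the output $J$ is live at all times $T\leq t\leq n$.
\end{claim}

\begin{proof}
It is eligible at these times because $T\geq T_U(J)$ and $G_U\leq i^2$. Suppose it was live at all times in $[T,t)$, and write $y=y_t(J)$. The product of $r_s$ over the steps $s\in[T,t)$ owned by $C$ equals $Y_t^C\cdot M_t(J)/M_T(J)$, which is at most $\Lambda e^y$. Since $1-p+pr=r^pe^{g(r)}$,
\[
z_t(J)\leq b\tau_u\cdot(\Lambda e^y)^p\cdot e^{i^2}=a\,\Lambda^{p-2}\cdot M_t(J)\cdot e^{-(1-p)y}.
\]
Also $y\geq-\ln Y_t^\emptyset\geq-\ln\Lambda$, so $e^{-(1-p)y}\leq\Lambda^{2-2p}e^{-(1-p)|y|}$. Hence \eqref{eq:cap} holds at time $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
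Fix $u$ as in Claim~\ref{clm:good}. Choose $C\in\cC$ uniformly and run the experiment of Theorem~\ref{thm:super} with its plan. By the definition of $R$ and concavity,
\[
\Pr[J\in B]\leq R\cdot\Ex\big[\nu(B)^{1-\rho}\big]\leq R\cdot\mu^{1-\rho}.
\]
For the other direction, the path is honest for every $C$. On a good path, the conditional probability of $J\in B$ given $C$ and the path is at least $z_n(J)/2$, by (c) and Claim~\ref{clm:live}. By Claim~\ref{clm:live} and \eqref{eq:amgm}, the average of $z_n(J)$ over $C$ is at least $\mu M_T(J)^{-\rho}e^{\kappa G_u}$. Now use (a), together with $G_u\geq G_{2U}\geq(i-1)^2$ from \eqref{eq:scale}:
\[
\Pr[J\in B]\geq\frac\eps4\cdot\mu\,(e^2\tau_u)^{-\rho}\,e^{\kappa(i-1)^2}\geq\frac{\eps}{4e^2}\cdot\mu^{1-\rho}\,b^\rho\,e^{\kappa(i-1)^2}.
\]
We have $b=c'\eps^4i^{-2}e^{-i^2}L$, where $c'\in(0,1)$ depends only on $p$ and $m$. Comparing the two bounds gives
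\[
R\geq L^\rho\cdot\frac{c'}{4e^2}\cdot2^{-5(i+1)}\,i^{-2}\cdot\exp\big(\kappa\,((i-1)^2-p\,i^2)\big).
\]
Since $p<1$, the coefficient of $L^\rho$ tends to infinity with $i$. It therefore has a positive minimum over the integers $i\geq1$, and this minimum depends only on $p$, $k$ and $m$.
\end{proof}

The logarithm also appears under classical static corruption, provided there are many parties and each speaks only once.

\begin{corollary}\label{cor:single}
Fix $0<p<1$. Let $N$ be large, $L=\ln N$, $m\geq L^3$ and $k=\lceil(p+1/L)m\rceil$. Suppose the output of $\Pi$ is uniform over $N$ hypotheses and no party owns two nodes on one path. Then $R_{k,1}(\Pi)=\Omega(L^{k/m})$.
\end{corollary}

\begin{proof}
View $\Pi$ as a one-party protocol. Theorem~\ref{thm:attack} gives a property of probability $\mu\geq1/N$ and a $(1,p)$-tampering attack $(\pi'_v)$ that succeeds with probability at least $cL^p\mu^{1-p}$. Now corrupt each of the $m$ parties independently with probability $p$, and let the corrupted parties use $\pi'_v$. The owners along a path are distinct, so the path has the same distribution as under the tampering attack. By Hoeffding's inequality, more than $k$ parties are corrupted with probability at most $e^{-2m/L^2}\leq N^{-2}$. So some coalition of at most $k$ parties succeeds with probability at least $cL^p\mu^{1-p}-N^{-2}$. This is $\Omega(L^{k/m}\mu^{1-k/m})$, because $0\leq k/m-p\leq2/L$ and $\mu\geq e^{-L}$.
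\end{proof}

\section{Matching Defenses via Elimination Ladders}\label{sec:defense}

\begin{construction}[Ladder of width $d$ and height $h$]
Let $\Omega$ be a finite set. A \emph{level-$\ell$ ticket} is a string in $\Omega^{2^\ell}$. The protocol keeps a list of tickets, which starts as a fixed \emph{table} of $d$ level-$h$ tickets. In a \emph{deletion step}, one party names a uniformly random position of the list, and that position is removed. A fixed \emph{schedule} assigns a party to each step.
\begin{enumerate}
\item In stage $\ell=h,\dots,1$, cut each of the $d$ tickets into two halves and perform $d$ deletion steps.
\item In stage $0$, perform $d-1$ deletion steps and output the remaining element of $\Omega$.
\end{enumerate}
In the \emph{shifted} version, $\Omega$ is identified with a cyclic group, and party $1$ first announces a uniform element that is added to the output. The honest output is then exactly uniform.
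\end{construction}

\paragraph{Notation.}
For a function $f$ on level-$\ell$ tickets, $\langle f\rangle_\ell$ is its average over the $d$ tickets held at the start of stage $\ell$. The function $\Avg f$ on level-$(\ell+1)$ tickets is the average of $f$ over the two halves.

Fix a coalition, and consider a step with $i$ tickets. Let $\xi=1$ if its speaker is corrupted, and $\xi=0$ otherwise. Whatever the history, a given ticket survives the step with probability at most
\[
1-\frac{1-p\xi}{i}=\frac{i-1}{i}\Big(1+\frac{p\xi}{i-1}\Big).
\]
Let $\gamma_\ell$ be the product of the factors $1+p\xi/(i-1)$ over the steps of stage $\ell$. It depends only on $p$, the coalition and the schedule. A given half survives stage $\ell\geq1$ with probability at most $\gamma_\ell/2$, and a given element survives stage $0$ with probability at most $\gamma_0/d$. So under every attack, for non-negative $f$ on the appropriate level,
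\begin{equation}\label{eq:stage}
\Ex\langle f\rangle_{\ell-1}\leq\gamma_\ell\cdot\Ex\langle\Avg f\rangle_\ell,
\qquad
\Ex f(\text{output})\leq\gamma_0\cdot\Ex\langle f\rangle_0 .
\end{equation}
For $\ell\geq1$ we also have
\begin{equation}\label{eq:worst}
\gamma_\ell\leq\prod_{i=d}^{2d-1}(1+p/i)\leq1+p,
\end{equation}
because the product is convex in $p$, equals $1$ at $p=0$, and equals $2$ at $p=1$.

Iterating \eqref{eq:stage} loses a constant factor in every stage. The next lemma avoids this loss, at the cost of using a higher norm.

\begin{lemma}[Contraction]\label{lem:contract}
Let $0\leq\theta<1$ and $D\geq1$. Put $s=\lceil4/(1-\theta)\rceil$, $\lambda=2^{-(1-\theta)/2}$ and $K=2D/(1-\lambda)$. Let $\ell_0\leq h$, and let positive numbers $\bar\gamma_\ell$ satisfy $\bar\gamma_{\ell_0+1}\cdots\bar\gamma_\ell\leq D\,2^{\theta(\ell-\ell_0)}$ for $\ell_0<\ell\leq h$. Then for every $f\geq0$ on level-$\ell_0$ tickets there is $f^*\geq0$ on level-$h$ tickets with $\|f^*\|_s\leq D\lambda^{h-\ell_0}\|f\|_s$, such that
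\[
\Ex\langle f\rangle_{\ell_0}\leq K\|f\|_s+\langle f^*\rangle_h
\]
for every table, schedule and attack with $\gamma_\ell\leq\bar\gamma_\ell$ for all $\ell>\ell_0$.
\end{lemma}

\begin{proof}
Let $f_{\ell_0}=f$ and $f_{\ell+1}=\bar\gamma_{\ell+1}\cdot\Avg\big[(f_\ell-2\|f_\ell\|_s)_+\big]$, and set $f^*=f_h$. Applying \eqref{eq:stage} to the truncated function gives
\begin{equation}\label{eq:tele}
\Ex\langle f_\ell\rangle_\ell\leq2\|f_\ell\|_s+\Ex\langle f_{\ell+1}\rangle_{\ell+1}.
\end{equation}
Let $X$ and $X'$ be the values of $(f_\ell-2\|f_\ell\|_s)_+$ on the two halves of a uniform level-$(\ell+1)$ ticket. They are independent, and by Markov's inequality each is positive with probability at most $2^{-s}$. From
\[
(X+X')^s\leq X^s\,(1+2^s\one[X'>0])+X'^s\,(1+2^s\one[X>0])
\]
we get $\Ex(X+X')^s\leq4\Ex X^s\leq4\|f_\ell\|_s^s$. Hence $\|f_{\ell+1}\|_s\leq\bar\gamma_{\ell+1}2^{2/s-1}\|f_\ell\|_s$. Since $2^{\theta+2/s-1}\leq\lambda$, this gives $\|f_\ell\|_s\leq D\lambda^{\ell-\ell_0}\|f\|_s$. Now sum \eqref{eq:tele} over $\ell$.
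\end{proof}

We apply the lemma as follows. Let $B\subseteq\Omega$ have density $\mu>0$, and put $\ell_0=\lceil\log_2(1/\mu)\rceil$. Let $\phi$ be the fraction of the entries of a level-$\ell_0$ ticket that lie in $B$. Since $1\leq2^{\ell_0}\mu<2$, Lemma~\ref{lem:bin} gives $\|\phi\|_s\leq3s\mu$. Use \eqref{eq:stage} for stages $0,\dots,\ell_0$ and Lemma~\ref{lem:contract} for the others. Under the hypotheses of that lemma, the unshifted ladder satisfies
\begin{equation}\label{eq:main}
\Pr[\text{output}\in B]\leq\gamma_0\cdots\gamma_{\ell_0}\cdot\big(3sK\mu+\langle\phi^*\rangle_h\big),
\qquad
\|\phi^*\|_s\leq3sD\lambda^{h-\ell_0}\mu .
\end{equation}

\subsection{Warm up: Fully Corrupted Parties}

\begin{proof}[Proof of Theorem~\ref{thm:defense}, Part 3]
The case $k=m$ is trivial, so we consider coalitions of size $k<m$. Take $\Omega=\cH$ and $d=1$, and assign the stages to the parties in rotation. Then $\gamma_0=1$. For $\ell\geq1$, we have $\gamma_\ell=2$ if the speaker is corrupted and $\gamma_\ell=1$ otherwise. The product over any $t$ consecutive stages is thus at most $2^{\kappa t+m}$. So \eqref{eq:main} applies with $\bar\gamma_\ell=\gamma_\ell$, $\theta=1-1/m$ and $D=2^m$.

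There are at most $2^{N+m}$ pairs of a non-empty property and a coalition. Choose $h\geq\log_2N$ so large that the norms of their functions $\phi^*$ sum to at most $1/N$. By averaging, one table has $\langle\phi^*\rangle_h\leq1/N\leq\mu$ for all pairs. For this table,
\[
\Pr[\text{output}\in B]\leq2^{\kappa\ell_0+m}(3sK+1)\mu\leq2^{m+1}(3sK+1)\,\mu^{1-\kappa}.
\]
The bound holds for every translate of $B$, so it also holds for the shifted ladder.
\end{proof}

\subsection{Proving Theorem~\ref{thm:defense} for $p<1$}

Let $s,\lambda,K$ be as in Lemma~\ref{lem:contract} for $\theta=\log_2(1+p)$ and $D=1$. They depend only on $p$. By \eqref{eq:worst}, we may take $\bar\gamma_\ell=1+p$ for every width, schedule and coalition.

We would like to run a wide ladder with a random table and a random schedule. There is no trusted source of randomness, but a narrow ladder is a good enough substitute.

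\begin{claim}\label{clm:sampler}
Let $\cF$ be a finite family of non-negative functions on a finite set $\Omega$. There is a protocol with uniform honest output in $\Omega$ such that $\Ex F(\mathrm{output})\leq(K+1)\|F\|_s$ for every $F\in\cF$, every $k$ and every $(k,p)$-tampering attack.
\end{claim}

\begin{proof}
We may assume that $\|F\|_s=1$ for all $F\in\cF$, and that $\cF$ is closed under translations of the cyclic group $\Omega$. Take $d=1$, any schedule, and $h$ with $|\cF|\lambda^h\leq1$. Apply Lemma~\ref{lem:contract} with $\ell_0=0$. Then $\sum_F\|F^*\|_s\leq1$, so one table has $\langle F^*\rangle_h\leq1$ for all $F$. Since $\gamma_0=1$, the shifted ladder with this table has the required property.
\end{proof}

\begin{claim}\label{clm:schedule}
Fix a coalition of size $k$, and let $\ell_0\leq\min(d,h)$. Over a uniformly random schedule,
\[
\|\gamma_0\cdots\gamma_{\ell_0}\|_s\leq e^{2+s}\,(d\,2^{\ell_0})^\rho .
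\]
\end{claim}

\begin{proof}
For a step $t$ with $i$ tickets, put $\eta_t=1/(i-1)$. Summing over the steps of stages $0,\dots,\ell_0$,
\[
\sum_t\eta_t\leq(1+\ln d)+\ell_0\Big(\ln2+\frac1d\Big)\leq2+\ln(d\,2^{\ell_0}),
\qquad
\sum_t\eta_t^2\leq2+\frac{\ell_0}{d}\leq3 .
\]
The product $\gamma_0\cdots\gamma_{\ell_0}$ is at most $\exp(p\sum_t\xi_t\eta_t)$, where the $\xi_t$ are independent bits of mean $\kappa$. Hoeffding's lemma states that $\Ex e^{y\xi_t}\leq e^{y\kappa+y^2/8}$. Taking $y=sp\eta_t$ bounds the norm by $\exp\big(\rho\sum_t\eta_t+\frac s8\sum_t\eta_t^2\big)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:defense}, Part 1]
Consider unshifted ladders over $\cH$ with $d=h=\lceil\log_2N\rceil$, and let $\Omega'$ be the set of all pairs of a table and a schedule. Every non-empty property $B$ has $\ell_0\leq h=d$. For each such $B$ and each coalition $C$, let $F_{B,C}\colon\Omega'\to[0,\infty)$ be the upper bound on $\Pr[\text{output}\in B]$ in \eqref{eq:main}. Its first factor $\gamma_0\cdots\gamma_{\ell_0}$ depends only on the schedule. Its second factor depends only on the table, because $\phi^*$ is built from $\bar\gamma_\ell=1+p$. By Claim~\ref{clm:schedule} and the triangle inequality,
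\[
\|F_{B,C}\|_s\leq e^{2+s}\,(2d/\mu)^\rho\cdot3s(K+1)\mu .
\]

The protocol has two phases. First it selects an element of $\Omega'$ using Claim~\ref{clm:sampler} for the family $\{F_{B,C}\}$. Then it runs the ladder with the selected table and schedule. In an honest execution the table is uniform and independent of the deletions, so the output is uniform. Under any attack by $C$, the output lies in $B$ with probability at most
\[
(K+1)\|F_{B,C}\|_s\leq6s\,e^{2+s}(K+1)^2\cdot d^\rho\mu^{1-\rho}.
\]
Since $d\leq2\log_2N$, this proves Part 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:defense}, Part 2]
Use the same two phases with $h=0$ and $d=\lceil1/\mu_0\rceil$. By \eqref{eq:stage} we may take $F_{B,C}=\gamma_0\cdot\langle\one_B\rangle_0$. If $\nu(B)\leq\mu_0$, then $d\,\nu(B)\leq2$. Claim~\ref{clm:schedule} and Lemma~\ref{lem:bin} give
\[
\|F_{B,C}\|_s\leq e^{2+s}d^\rho\cdot3s/d\leq3s\,e^{2+s}\mu_0^{1-\rho},
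\]
and Claim~\ref{clm:sampler} costs a further factor $K+1$.
\end{proof}

We leave open whether the constant in Part 3 can be made independent of $m$. By Corollary~\ref{cor:single}, a protocol achieving this would need some party to speak more than once.

\appendix
\section{Auxiliary Inequalities}

\begin{lemma}\label{lem:g}
Let $0<p<1$, $g(r)=\ln(1-p+pr)-p\ln r$ and $c_p=p(1-p)/2$. Then $g(r)\geq c_p(1-1/r)_+^2$ for all $r>0$, and $g(r)\geq c_p\ln r$ for $r\geq e^2$.
\end{lemma}

\begin{proof}
We have $g(1)=0$ and $g'(r)=2c_p(r-1)/\big(r(1-p+pr)\big)$, so $g\geq0$. For $r\geq1$ we get $g'(r)\geq2c_p(r-1)/r^2$. This is at least $2c_p(r-1)/r^3$, the derivative of $c_p(1-1/r)^2$, which proves the first bound. Integrating it directly gives $g(r)\geq2c_p(\ln r-1)$, which proves the second.
\end{proof}

The next lemma is an instance of the standard energy inequality for increasing processes.

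\begin{lemma}\label{lem:energy}
Let $(M_t(j))_{t\leq n}$ be finitely many non-negative martingales with $\sum_jM_t(j)=1$, and let $S_j\leq n$ be stopping times. Then $A=\sum_jM_{S_j}(j)$ satisfies $\Ex A^2\leq2$.
\end{lemma}

\begin{proof}
We have $A^2\leq2\sum_jM_{S_j}(j)\sum_{j'}M_{S_{j'}}(j')\,\one[S_{j'}\geq S_j]$. By optional stopping, the inner sum has conditional expectation at most $\sum_{j'}M_{S_j}(j')=1$ given the history up to time $S_j$. Hence $\Ex A^2\leq2\sum_j\Ex M_{S_j}(j)=2$.
\end{proof}

\begin{lemma}\label{lem:bin}
If $Z$ is binomial with mean at most $2$ and $s\geq4$ is an integer, then $(\Ex Z^s)^{1/s}\leq3s$.
\end{lemma}

\begin{proof}
$\Ex Z^s\leq s!\cdot\Ex e^Z\leq s^s\,e^{2(e-1)}\leq(es)^s$.
\end{proof}

\end{document}
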